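\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norme}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Stability and wave damping for deep and rough bathymetries]{Sharp bounds on stability and wave damping for deep and rough bathymetries at fixed frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

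\begin{abstract}
We consider the two-dimensional Helmholtz equation for long waves, with an impedance boundary condition, at a fixed wavenumber $k_0$. The bottom is flat outside a convex design region $\Omega_q$. The relative depth lies between a fixed $\alpha>0$ and $1+\Lambda$, and its total variation is at most $\kappa$. With $N=\min\{\Lambda^{1/2},\kappa^{1/3}\}$, we prove that the stability constant is at most $\e^{CN}$. This is attained, up to the constants, when $k_0^2$ exceeds $\alpha$ times the second Dirichlet eigenvalue of $\Omega_q$. Below that threshold, the stability constant is bounded independently of $\Lambda$ and $\kappa$. We also prove that no such bathymetry reduces the energy of an incident plane wave in a given open set below $\e^{-CN}$. We construct bathymetries that reduce it to $C\e^{-cN}$ when this set lies in $\Omega_q$ and leaves room for one resonant basin. In that case the damping problem has no minimizer once both bounds are removed, and a total variation penalty of small weight $\beta$ yields an optimal value of order $\beta\log^3(1/\beta)$.
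\end{abstract}

\maketitle

\section{Introduction}

At a given frequency, long waves of small amplitude over an uneven sea bed obey the Helmholtz equation $\dv((1+q)\nabla\psi)+k_0^2\psi=0$, where $1+q$ is the depth divided by that of a flat reference bottom. Shaping the bottom to calm a harbor is therefore an optimization problem for the principal coefficient of a non-coercive equation.

Cocquet, Riffo and Salomon \cite{CRS} analyzed this problem for discontinuous bathymetries. They impose $\alpha-1\leq q\leq\Lambda$, together with a penalty on the total variation or a bound $|Dq|(\Omega)\leq\kappa$. Their results rest on a stability constant that is uniform in $q$ \cite[Theorem 3]{CRS}. It comes from a compactness argument in which $\Lambda$ and a $BV$ bound are fixed, and they note that its dependence on $q$ had not been studied \cite[Remark 4]{CRS}. Their computations use neither bound, produce strongly oscillating designs, and lead them to suggest that some assumptions could be dropped.

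In this paper, we determine the effect of relaxing these two bounds. We fix $k_0$, $\alpha$ and a convex region $\Omega_q$ outside which $q$ vanishes. Either of $\Lambda,\kappa$ may be infinite, and we set
\[
N=\min\{\Lambda^{1/2},\kappa^{1/3}\}.
\]
Let $\lambda_2(\Omega_q)$ be the second Dirichlet eigenvalue of $-\Delta$ in $\Omega_q$. The worst stability constant $C_{\mathrm s}(\Lambda,\kappa)$ is always at most $\e^{CN}$, and
\begin{align*}
c\,\e^{cN}\leq C_{\mathrm s}(\Lambda,\kappa)&\leq\e^{CN} &&\text{if } k_0^2>\alpha\lambda_2(\Omega_q),\\
C_{\mathrm s}(\Lambda,\kappa)&\leq C &&\text{if } k_0^2<\alpha\lambda_2(\Omega_q)
\end{align*}
(Theorems \ref{thm:upper}, \ref{thm:low} and \ref{thm:trap}). The same quantity $N$ governs the optimization problem. The least energy $J^*(\Lambda,\kappa)$ of an incident plane wave in an open set $\Omega_0$ is always at least $\e^{-CN}$. If $\Omega_0$ lies in $\Omega_q$ and leaves room for a resonant basin (Assumption (H) below), then
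\[
\e^{-CN}\leq J^*(\Lambda,\kappa)\leq C\e^{-cN}
\]
(Theorems \ref{thm:limit} and \ref{thm:calm}). If instead $\Omega_0$ reaches outside $\overline{\Omega_q}$, then $J^*$ has a positive lower bound independent of $\Lambda$ and $\kappa$ (Theorem \ref{thm:outside}).

The exponents have a simple origin. A system of $n$ nested trenches of depth $n^2$ has total variation of order $n^3$. After tuning, it attenuates the wave by $\e^{-cn}$. The main point is that no other geometry does better.

Most quantitative results on the heterogeneous Helmholtz equation concern the dependence on the frequency. We refer to \cite{Burq} for exponential bounds in smooth media, to \cite{GPS,CFS} for bounds under monotonicity assumptions, and to \cite{ST1,ST2} for layered examples with exponential growth. The closest result in terms of the variation is due to Graham and Sauter \cite{GS}. In dimension one, they prove a bound that is uniform in the frequency and exponential in the variation of the coefficients. In dimension two, for bounded coefficients, they obtain well-posedness from unique continuation \cite{AleUC}, with no explicit constant.

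Quantitative unique continuation in the plane was developed by Logunov, Malinnikova, Nadirashvili and Nazarov \cite{LMNN} for the Laplacian with a real potential. See \cite{KX} for its sharpness and \cite{Campagne} for Lipschitz weights. The quantity $\exp(C\Lambda^{1/2})$ is also familiar as the optimal Harnack constant for positive solutions without potential \cite{BG,AADKM}, and Harnack inequalities for unbounded coefficients are proved in \cite{BS}. We are not aware of earlier sharp bounds in $\Lambda$ or $\kappa$ for the two problems above, nor of the exponent $1/3$ in this context.

Several of our tools are borrowed. Removing the potential by dividing by a positive solution is an idea used in \cite{AleUC,LMNN}. Stream functions and the count of critical points are used as in \cite{AM}, and our main estimate is a form of the length--area method \cite{Ahlfors}. The decay across the trenches follows Toupin's energy proof of Saint-Venant's principle \cite{Toupin}. We add two ingredients. The first is a choice of levels that reduces the equation to an electrostatic problem with a bounded number of conductors. The second is a normalization of the stream function that depends on the local depth, which produces the exponent $1/3$.

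Section \ref{sec:problem} fixes the setting, and Section \ref{sec:ucp} proves the propagation of smallness estimate on which the general bounds rely. It is applied to the stability constant in Section \ref{sec:stability} and to the damping problem in Section \ref{sec:damping}. The matching bathymetries are built in Section \ref{sec:construction}. Section \ref{sec:consequences} discusses the penalized problem and the experiments of \cite{CRS}.

\section{Description of the problem}\label{sec:problem}

\subsection{Weak formulation}
Let $\Omega\subset\R^2$ be a bounded connected Lipschitz domain, and let $\Omega_q$ be a non-empty convex open set with $\overline{\Omega_q}\subset\Omega$. Fix $k_0>0$ and $\alpha\in(0,1]$. For a real $q\in L^\infty(\Omega)$ with $\sigma:=1+q\geq\alpha$, set
\begin{align*}
a(q;\psi,\phi)&=\int_\Omega\left(\sigma\nabla\psi\cdot\nabla\overline\phi-k_0^2\psi\overline\phi\right)dx-\ii k_0\int_{\partial\Omega}\psi\overline\phi\,ds,\\
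\norme{\psi}_{1,k_0}^2&=k_0^2\norme{\psi}_{L^2(\Omega)}^2+\alpha\norme{\nabla\psi}_{L^2(\Omega)}^2 .
\end{align*}
For $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$, the problem
\begin{equation}\label{eq:weak}
a(q;\psi,\phi)=\int_\Omega f\overline\phi\,dx+\int_{\partial\Omega}g\overline\phi\,ds,\qquad\forall\phi\in H^1(\Omega),
\end{equation}
has a unique solution $\psi\in H^1(\Omega)$ \cite[Theorem 2.4]{GS}. We shall use the identity and the G\aa rding inequality
\begin{equation}\label{eq:garding}
\begin{aligned}
k_0\norme{\psi}^2_{L^2(\partial\Omega)}&=-\Im a(q;\psi,\psi),\\
\norme{\psi}_{1,k_0}^2&\leq\Re a(q;\psi,\psi)+2k_0^2\norme{\psi}^2_{L^2(\Omega)}.
\end{aligned}
\end{equation}
The total wave $\psi_{tot}(q)$ generated by $\psi_0(x)=\e^{\ii k_0x\cdot\vec d}$, $|\vec d|=1$, is the solution for $f=0$ and $g=\nabla\psi_0\cdot\hat n-\ii k_0\psi_0$.

\subsection{Admissible bathymetries, stability constant and cost}
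For $\Lambda,\kappa\in[1,\infty]$, let $U_{\Lambda,\kappa}$ be the set of $q\in BV(\Omega)\cap L^\infty(\Omega)$ such that
\[
q=0\ \text{in }\Omega\setminus\Omega_q,\qquad \alpha-1\leq q\leq\Lambda,\qquad |Dq|(\Omega)\leq\kappa .
\]
Whenever $N_{\Lambda,\kappa}:=\min\{\Lambda^{1/2},\kappa^{1/3}\}$ appears, $\Lambda$ and $\kappa$ are not both infinite. We denote by $C_{\mathrm s}(\Lambda,\kappa)$ the smallest constant such that
\[
\norme{\psi}_{1,k_0}\leq C_{\mathrm s}(\Lambda,\kappa)\sup_{\norme{\phi}_{1,k_0}=1}|a(q;\psi,\phi)|,\qquad\forall q\in U_{\Lambda,\kappa},\ \forall\psi\in H^1(\Omega).
\]
Given a non-empty open set $\Omega_0\subset\Omega$, the damping problem is
\[
J^*(\Lambda,\kappa)=\inf_{q\in U_{\Lambda,\kappa}}J(q),\qquad J(q)=\int_{\Omega_0}|\psi_{tot}(q)|^2dx .
\]
The constants $c,C>0$ may depend on $\Omega,\Omega_q,\Omega_0,k_0,\alpha,\vec d$, but never on $\Lambda,\kappa$ or $q$. The Dirichlet eigenvalues of $-\Delta$ in a domain $O$ are denoted by $\lambda_j(O)$.

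\section{Propagation of smallness with a large coefficient}\label{sec:ucp}

In this section we work on a flat torus $\T=(\R/L\mathbb Z)^2$, and all functions are real. Squares have sides parallel to the axes and of length less than $L$.

\subsection{Two elementary lemmas}
The first lemma is Stampacchia's estimate \cite{Stampacchia}. What matters is that it needs no upper bound on the coefficient.

\begin{lemma}\label{lem:stamp}
Let $G\subset\T$ be open with $|\T\setminus G|\geq\eta>0$, and let $\sigma\in L^\infty(G)$ satisfy $\sigma\geq\alpha/4$. If $v\in H^1_0(G)$ solves $-\dv(\sigma\nabla v)=F$, then $\norme{v}_{L^\infty}\leq C(L,\alpha,\eta)\norme{F}_{L^2(G)}$.
\end{lemma}

\begin{proof}
The function $v_t=(|v|-t)_+$ vanishes on a set of measure at least $\eta$, so $\norme{v_t}_{L^6}\leq C\norme{\nabla v_t}_{L^2}$. Testing with $\operatorname{sgn}(v)v_t$ gives $\norme{v_t}_{L^6}\leq C\norme{F}_{L^2}m(t)^{1/3}$, where $m(t)=|\{|v|>t\}|$. Hence $m(t')\leq(C\norme{F}_{L^2}/(t'-t))^6m(t)^2$ for $t'>t\geq0$. The usual iteration shows that $m$ vanishes at $C\norme{F}_{L^2}$.
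\end{proof}

\begin{lemma}\label{lem:poinc}
Let $\Phi\geq0$ be Lipschitz on a closed square $Q$ of side $l$. If $\Phi$ vanishes on a connected subset of $Q$ of diameter at least $r>0$, then $\int_Q\Phi\leq C(l,r)\int_Q|\nabla\Phi|$.
\end{lemma}

\begin{proof}
The projection of this subset on one axis, say the first, is an interval $I$ of length at least $r/\sqrt2$. Put $m(x_1)=\int\Phi(x_1,x_2)\,dx_2$. For $x_1\in I$ we have $m(x_1)\leq l\int|\partial_2\Phi|\,dx_2$, so $\min m\leq l|I|^{-1}\int_Q|\nabla\Phi|$. The oscillation of $m$ is at most $\int_Q|\partial_1\Phi|$.
\end{proof}

\subsection{The main estimate}
Below, $\norme{\sigma}_{BV(Q)}=\norme{\sigma}_{L^1(Q)}+|D\sigma|(Q)$. Solutions are continuous by the De Giorgi--Nash theorem.

\begin{theorem}\label{thm:ucp}
Let $Q\subset\T$ be an open square, $B$ a closed square in $Q$, and $K\subset Q$ a compact set. Let $\sigma,V\in L^\infty(\T)$ satisfy $\sigma\geq\alpha$ and $|V|\leq M$. Assume that, for some $N\geq1$,
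\begin{equation}\label{eq:hypN}
\sigma\leq N^2\ \text{in }Q\qquad\text{or}\qquad\norme{\sigma}_{BV(Q)}\leq N^3 .
\end{equation}
If $f\in L^2(\T)$ and $u\in H^1(\T)$ satisfy $-\dv(\sigma\nabla u)=Vu+f$ in $\T$, then
\[
\sup_K|u|\leq\e^{CN}\Big(\sup_B|u|+\norme{f}_{L^2(\T)}\Big),
\]
where $C$ depends only on $L,Q,B,K,\alpha$ and $M$.
\end{theorem}

\begin{proof}
We may assume that $M\geq1$ and that all the data are smooth. Indeed, let $\sigma_j,V_j,F_j$ be mollifications of $\sigma$, $V$ and $(V+1)u+f$. Then $\sigma_j$ satisfies \eqref{eq:hypN} on a slightly smaller square, which we rename $Q$. The smooth solutions of $-\dv(\sigma_j\nabla u_j)+u_j=F_j$ converge to $u$ in $H^1$, and also uniformly by the De Giorgi--Nash estimate. They solve our equation with coefficients $\sigma_j,V_j$ and source $F_j-(V_j+1)u_j$, which tends to $f$ in $L^2$.

Fix $\delta>\sup_B|u|+\norme{f}_{L^2}$. Suppose that $|u(x_*)|>A^{m+1}\delta$ for some $x_*\in K$. The integer $m$ is chosen in Step 2 and depends only on $L,\alpha,M$. We show that this is impossible if $A=\e^{C_*N}$ with $C_*$ large.

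\smallskip
\emph{Step 1: choice of a level.}
Consider a component $P'$ of $\{|u|>s\}$ on which $m':=\sup_{P'}|u|>2s$. If $|P'|\leq L^2/2$, Lemma \ref{lem:stamp} applied to $|u|-s$ gives
\[
m'/2\leq C_0\big(Mm'|P'|^{1/2}+\delta\big).
\]
Therefore, when $s\geq2C_0\delta$, every such component has area at least some $\eta=\eta(L,\alpha,M)>0$. There are at most $n:=L^2/\eta$ of them.

One of the sets $\{A^j\delta<|u|\leq A^{j+1}\delta\}$, $1\leq j\leq m$, has area at most $L^2/m$. For this $j$, choose $s\in(A^{j+1}\delta/4,A^{j+1}\delta/2)$ such that $\pm s$ are regular values of $u$. For large $A$ we have $s\geq2C_0\delta$. Divide $u,f,\delta$ by $s$, so that $s=1$, and put $\varepsilon=A^j\delta$. Then
\begin{equation}\label{eq:gap}
\delta\leq\varepsilon\leq4/A,\qquad|\{\varepsilon<|u|\leq2\}|\leq L^2/m,\qquad|u(x_*)|>2 .
\end{equation}

Let $P$ be the union of the closures of those components of $\{|u|>1\}$ on which $\sup|u|>2$. Let $G$ be the component of $\T\setminus P$ that contains $B$. It is a smooth domain, with $u=\pm1$ on $\partial G$, $|u|\leq2$ in $G$ and $|\T\setminus G|\geq\eta$. Each component of $\T\setminus G$ contains a component of $P$ and has Euler characteristic at most $1$. Hence the Euler characteristic of $\overline G$ is at least $-n$. Finally, the component of $\{|u|>1\}$ containing $x_*$ has area at least $\eta$. So $P\cap Q$ contains a path of diameter at least some $r=r(\eta,K,Q)>0$.

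\smallskip
\emph{Step 2: removal of the potential.}
Take a smooth $\theta:\T\to[0,1]$ with $\theta=0$ where $|u|\leq\varepsilon$ and $\theta=1$ where $|u|\geq2\varepsilon$. By \eqref{eq:gap}, $\norme{V\theta}_{L^2(G)}\leq MLm^{-1/2}$. We fix $m$ so that this number, multiplied by the constant of Lemma \ref{lem:stamp}, is at most $1/3$. A contraction argument in $L^\infty$ then gives $\varphi$, smooth on $\overline G$, such that
\[
-\dv(\sigma\nabla\varphi)=V\theta\varphi\ \text{ in }G,\qquad\varphi=1\ \text{ on }\partial G,\qquad|\varphi-1|\leq1/2 .
\]
With $\tilde\sigma=\sigma\varphi^2\in[\sigma/4,9\sigma/4]$, we have
\[
-\dv\big(\tilde\sigma\nabla(u/\varphi)\big)=\varphi\big((1-\theta)Vu+f\big),
\]
and the right-hand side has $L^2$ norm at most $C\varepsilon$. Let $h$ solve
\[
\dv(\tilde\sigma\nabla h)=0\ \text{ in }G,\qquad h=u=\pm1\ \text{ on }\partial G .
\]
Lemma \ref{lem:stamp} gives $|h-u/\varphi|\leq C\varepsilon$, and therefore
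\begin{equation}\label{eq:hsmall}
|h|\leq C\varepsilon\quad\text{in }B .
\end{equation}
For large $A$, the function $h$ is thus not constant. The maximum principle and Hopf's lemma give $|h|<1$ in $G$ and $\nabla h\neq0$ on $\partial G$.

\smallskip
\emph{Step 3: a stream function of bounded multiplicity.}
Locally, $h$ has a conjugate $v$ with $\nabla v=\tilde\sigma\nabla^\perp h$, which is constant along the trajectories of $\nabla h$. At a critical point $p$, the first non-constant term of the Taylor expansion of $h$ is a harmonic polynomial of some degree $\nu_p+1\geq2$ \cite{HW}. So $p$ is isolated, $\nabla h$ has index $-\nu_p$ there, and near $p$ the set $\{v=v(p)\}$ consists of $2\nu_p+2$ arcs issuing from $p$. Half of these arcs are ascending trajectories and half are descending ones. The Poincar\'e--Hopf theorem gives $\sum_p\nu_p\leq n$. Thus at most $4n$ trajectories have a critical point as an end point.

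Let $\Gamma$ be the union of the closures of these trajectories and of the trajectory through the center of $B$. It is a non-empty compact null set. Every trajectory outside $\Gamma$ runs from $\{h=-1\}$ to $\{h=1\}$. Hence the flow of $\nabla h/|\nabla h|^2$ identifies $\overline G\setminus\Gamma$ with $(\{h=-1\}\setminus\Gamma)\times[-1,1]$. No component of $\{h=-1\}\setminus\Gamma$ is a closed curve, since it would sweep out an open and closed proper subset of $\overline G$. As $\Gamma$ meets $\{h=-1\}$ in at most $4n+1$ points, $\overline G\setminus\Gamma$ consists of at most $4n+1$ strips $\Sigma_i$.

On $\Sigma_i$ the conjugate $v$ is single-valued. After adding a constant to it, $(h,v)$ is a diffeomorphism from $\Sigma_i$ onto $[-1,1]\times(0,l_i)$, with Jacobian $\tilde\sigma|\nabla h|^2$. Define
\[
w=\min\{v,l_i-v\}\ \text{ on }\Sigma_i,\qquad w=0\ \text{ on }\Gamma .
\]
For $t>0$, the set $\{w\geq t\}$ is a compact subset of $\overline G\setminus\Gamma$. It follows that $w$ is Lipschitz on $\overline G$, with $|\nabla w|=\tilde\sigma|\nabla h|$ almost everywhere. Changing variables in each strip gives
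\begin{equation}\label{eq:area}
\int_{\{|h|\leq r_1,\ w\leq r_2\}}\tilde\sigma|\nabla h|^2dx\leq4(4n+1)\,r_1r_2,\qquad\forall r_1,r_2>0 .
\end{equation}

Let $B'$ be the square concentric with $B$ and of half its side. By \eqref{eq:hsmall} and Caccioppoli's inequality, $\int_{B'}\tilde\sigma|\nabla h|^2\leq C\varepsilon^2\int_B\sigma$. Hence, by the Cauchy--Schwarz inequality and \eqref{eq:hypN},
\[
\int_{B'}|\nabla w|\leq C\varepsilon\int_B\sigma\leq C\varepsilon N^3 .
\]
Following ascending trajectories from the center of $B$, we find a path in $\Gamma$ that reaches $\partial G$, and so leaves $B'$. Lemma \ref{lem:poinc} then gives $\int_{B'}w\leq C\varepsilon N^3$. Consequently, for a suitable $C_1$,
\begin{equation}\label{eq:half}
\max\{|h|,w\}\leq\varepsilon':=C_1\varepsilon N^3\quad\text{on at least half of }B'.
\end{equation}
Put $\Theta=\log(1/\varepsilon')$. By \eqref{eq:gap}, $\Theta\geq C_*N-\log(4C_1N^3)$, which exceeds $1$ for large $C_*$.

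\smallskip
\emph{Step 4: the length--area estimate.}
We measure $w$ in a unit $\tau\geq1$ that depends on the local value of $\sigma$:
\[
\tau=\begin{cases}N&\text{where }\sigma\leq N^2,\\ \sigma^2/N^3&\text{where }N^2\leq\sigma\leq N^3,\\ \sigma&\text{where }\sigma\geq N^3,\end{cases}
\qquad\qquad\rho=\max\{|h|,w/\tau\}.
\]
Set $\Phi=\min\{\Theta,\log_+(1/\rho)\}$ in $G$ and $\Phi=0$ elsewhere. Since $\rho\geq1$ on $\partial G$, the function $\Phi$ is Lipschitz. It vanishes on the path found in Step 1, and it equals $\Theta$ on half of $B'$ by \eqref{eq:half}. Lemma \ref{lem:poinc} gives $\Theta\leq C\int_Q|\nabla\Phi|$.

Let $Z=\{x\in G\cap Q\ |\ \varepsilon'<\rho(x)<1\}$. Almost everywhere in $Q$,
\[
|\nabla\Phi|\leq|\nabla\log\tau|+\mathbf 1_Z\max\Big\{1,\frac{\tilde\sigma}{\tau}\Big\}\frac{|\nabla h|}{\rho}.
\]
Split $Q$ into $S_0=\{\sigma\leq N^2\}$ and $S_j=\{2^{j-1}N^2<\sigma\leq2^jN^2\}$, $j\geq1$. On $S_j$ we have $\tau_j/4\leq\tau\leq\tau_j$ for some constant $\tau_j$. On $S_j\cap\{t/2<\rho\leq t\}$, we have $|h|\leq t$ and $w\leq\tau_jt$. By \eqref{eq:area}, the integral of $\tilde\sigma|\nabla h|^2/(\tau\rho^2)$ over this set is at most $C$. Summing over the $O(\Theta)$ relevant dyadic values of $t$, we obtain
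\[
\int_{Z\cap S_j}\frac{\tilde\sigma|\nabla h|^2}{\tau\rho^2}\leq C\Theta .
\]
The Cauchy--Schwarz inequality on each $S_j$ now yields
\begin{equation}\label{eq:key}
\Theta\leq C\int_Q|\nabla\log\tau|+C\Theta^{1/2}\sum_{j\geq0}\Big(\int_{S_j}\Big(\frac\tau\sigma+\frac\sigma\tau\Big)\Big)^{1/2}.
\end{equation}

On $S_0$, the last integrand is at most $N/\alpha+N$. Under the first alternative in \eqref{eq:hypN}, $\tau$ is constant on $Q$ and the other $S_j$ are empty. Under the second,
\[
\int_Q|\nabla\log\tau|\leq2N^{-2}\int_Q|\nabla\sigma|\leq2N .
\]
Moreover, for $j\geq1$, we have $\tau/\sigma\leq1$ and $\sigma/\tau\leq1+2^{1-j}N$ on $S_j$, while $|S_j|\leq2^{1-j}N$ by Chebyshev's inequality. The integral over $S_j$ is thus at most $C2^{-j}N$.

In both cases \eqref{eq:key} gives $\Theta\leq CN+C(\Theta N)^{1/2}$. Hence $\Theta\leq CN$, with $C$ independent of $C_*$. For large $C_*$, this contradicts the lower bound on $\Theta$. Therefore $\sup_K|u|\leq\e^{(m+1)C_*N}\delta$.
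\end{proof}

\begin{rem}
Assumption \eqref{eq:hypN} concerns only $Q$, and no global norm of $u$ appears on the right-hand side. In particular, smallness propagates through a flat region with a constant that does not depend on how deep or rough the bottom is elsewhere.
\end{rem}

\section{Upper bounds for the stability constant}\label{sec:stability}

We regard $\overline\Omega$ as a subset of an open square $Q\subset\T$ and extend $\sigma=1+q$ by $1$. For $q\in U_{\Lambda,\kappa}$, we have $\sigma\leq2\Lambda$ and, by Poincar\'e's inequality, $\norme{\sigma}_{BV(Q)}\leq C\kappa$. So \eqref{eq:hypN} holds with $N=CN_{\Lambda,\kappa}$. We fix $\zeta\in C^\infty(\T)$ equal to $0$ near $\overline{\Omega_q}$ and to $1$ near $\T\setminus\Omega$.

\subsection{Estimates at an arbitrary frequency}

\begin{proposition}\label{prop:cauchy}
Let $q\in U_{\Lambda,\kappa}$, let $\psi$ solve \eqref{eq:weak}, and put
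\[
\delta=\norme{f}_{L^2(\Omega)}+\norme{g}_{L^2(\partial\Omega)}+\norme{\psi}_{L^2(\partial\Omega)}.
\]
Then $\norme{\psi}_{L^2(\Omega)}\leq\e^{CN_{\Lambda,\kappa}}\delta$. Moreover, for every compact $K\subset\Omega\setminus\overline{\Omega_q}$, we have $\norme{\psi}_{L^2(K)}\leq C_K\delta$, with $C_K$ independent of $\Lambda$, $\kappa$ and $q$.
\end{proposition}

\begin{proof}
Green's formula shows that $(-\Delta-k_0^2)(\mathbf 1_\Omega\psi)=\mathbf 1_\Omega f+\mathcal L$ in $\T\setminus\overline{\Omega_q}$, where
\[
\mathcal L(\phi)=\int_{\partial\Omega}\big((g+\ii k_0\psi)\phi-\psi\,\nabla\phi\cdot\hat n\big)\,ds .
\]
By the trace theorem, $\norme{\mathcal L}_{H^{-2}(\T)}\leq C\delta$. Thus $y=(1-\Delta)^{-1}\mathcal L$ satisfies $\norme{y}_{L^2(\T)}\leq C\delta$. On compact sets disjoint from $\partial\Omega$, both $y$ and $\nabla y$ are bounded by $C\delta$.

The function $\Psi=\mathbf 1_\Omega\psi-\zeta y$ equals $\psi$ near $\overline{\Omega_q}$ and satisfies
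\[
-\dv(\sigma\nabla\Psi)-k_0^2\Psi=\mathbf 1_\Omega f+(1+k_0^2)\zeta y+2\nabla\zeta\cdot\nabla y+y\Delta\zeta\quad\text{in }\T .
\]
The right-hand side has $L^2$ norm at most $C\delta$, and $\Psi\in H^1(\T)$ by elliptic regularity in the flat region. On a fixed closed square $B\subset Q\setminus\overline\Omega$, we have $|\Psi|=|y|\leq C\delta$.

Theorem \ref{thm:ucp}, applied to $\Re\Psi$ and $\Im\Psi$, gives the first estimate. For the second, we apply it with $N=1$ along finitely many chains of overlapping squares that join $B$ to $K$ in the connected set $\T\setminus\overline{\Omega_q}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k_0>0$, one has $C_{\mathrm s}(\Lambda,\kappa)\leq\e^{CN_{\Lambda,\kappa}}$.
\end{theorem}

\begin{proof}
Let $\varrho=\sup_{\norme{\phi}_{1,k_0}=1}|a(q;\psi,\phi)|$. By \eqref{eq:garding} and the Lax--Milgram lemma, there is $\psi_1$ with $\norme{\psi_1}_{1,k_0}\leq\varrho$ and
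\[
a(q;\psi_1,\phi)+2k_0^2\int_\Omega\psi_1\overline\phi=a(q;\psi,\phi),\qquad\forall\phi\in H^1(\Omega).
\]
Then $\psi_2=\psi-\psi_1$ solves \eqref{eq:weak} with $f=2k_0^2\psi_1$ and $g=0$. By \eqref{eq:garding}, we have $\norme{\psi_2}^2_{L^2(\partial\Omega)}\leq C\varrho\norme{\psi_2}_{L^2(\Omega)}$. Proposition \ref{prop:cauchy} gives
\[
\norme{\psi_2}_{L^2(\Omega)}\leq\e^{CN_{\Lambda,\kappa}}\Big(\varrho+\varrho^{1/2}\norme{\psi_2}_{L^2(\Omega)}^{1/2}\Big).
\]
Young's inequality and \eqref{eq:garding} complete the proof.
\end{proof}

\subsection{Uniform stability below the threshold}

\begin{theorem}\label{thm:low}
If $k_0^2<\alpha\lambda_2(\Omega_q)$, then $C_{\mathrm s}(\infty,\infty)<\infty$.
\end{theorem}

\begin{proof}
Otherwise there are $q_j\in U_{\infty,\infty}$ and $\psi_j$ such that $\norme{\psi_j}_{1,k_0}=1$ and $a(q_j;\psi_j,\cdot)\to0$ in the dual norm. A subsequence converges weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$ to some $\psi$. By \eqref{eq:garding}, $\psi\neq0$ and the traces of $\psi_j$ tend to $0$ in $L^2(\partial\Omega)$.

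The extension of $\psi$ by zero therefore solves $\Delta\psi+k_0^2\psi=0$ in $\R^2\setminus\overline{\Omega_q}$. It vanishes there by analyticity, so $\psi\in H_0^1(\Omega_q)$. The test function $\phi=1$ gives $\int\psi=0$.

We may assume that $u=\Re\psi\neq0$, so that $u_+$ and $u_-$ are both non-zero. Testing with $(\Re\psi_j)_\pm$, taking real parts and passing to the limit, we get $\alpha\int|\nabla u_\pm|^2\leq k_0^2\int u_\pm^2$. The min--max principle gives $\alpha\lambda_2(\Omega_q)\leq k_0^2$, a contradiction.
\end{proof}

\section{Lower bounds for the damping problem}\label{sec:damping}

\subsection{The wave outside the design region}

\begin{lemma}\label{lem:compact}
For any sequence $q_j\in U_{\infty,\infty}$, a subsequence of $\psi_{tot}(q_j)$ converges in $C^\infty_{\mathrm{loc}}(\Omega\setminus\overline{\Omega_q})$ to a non-zero solution of $\Delta\psi+k_0^2\psi=0$.
\end{lemma}

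\begin{proof}
Write $\psi_j=\psi_{tot}(q_j)$. By \eqref{eq:garding}, $k_0\norme{\psi_j}_{L^2(\partial\Omega)}\leq\norme{g}_{L^2(\partial\Omega)}$. Compactness follows from the second part of Proposition \ref{prop:cauchy} and interior regularity.

The function $\zeta\psi_j$ solves \eqref{eq:weak} with $q=0$, the same $g$, and $f=-2\nabla\zeta\cdot\nabla\psi_j-\psi_j\Delta\zeta$. If the limit were zero, this source would tend to $0$, and $\zeta\psi_j$ would converge to $\psi_{tot}(0)=\psi_0$. This is impossible, because $\zeta=0$ in $\Omega_q$ while $|\psi_0|=1$.
\end{proof}

\begin{theorem}\label{thm:outside}
If $\Omega_0\not\subset\overline{\Omega_q}$, then $J^*(\infty,\infty)>0$.
\end{theorem}

\begin{proof}
If $J(q_j)\to0$, the limit given by Lemma \ref{lem:compact} vanishes on the non-empty open set $\Omega_0\setminus\overline{\Omega_q}$. It is analytic in the connected set $\Omega\setminus\overline{\Omega_q}$, so it vanishes identically, a contradiction.
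\end{proof}

\subsection{The general lower bound}

\begin{theorem}\label{thm:limit}
For every $k_0>0$ and every non-empty open set $\Omega_0\subset\Omega$, one has $J^*(\Lambda,\kappa)\geq\e^{-CN_{\Lambda,\kappa}}$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:outside} we may assume that $\Omega_0\subset\Omega_q$. Suppose that there are $q_j\in U_{\Lambda_j,\kappa_j}$ with $J(q_j)\leq\e^{-jN_j}$, where $N_j=N_{\Lambda_j,\kappa_j}$, and put $\sigma_j=1+q_j$. By Lemma \ref{lem:compact}, after extraction, the real parts or the imaginary parts $u_j$ of $\psi_{tot}(q_j)$ converge outside $\overline{\Omega_q}$ to some $u\neq0$. Constants in this proof may depend on the sequence, but not on $j$.

We first modify $u_j$ into an exact solution on $\T$. The points where $u=|\nabla u|=0$ are isolated \cite{HW}. Hence there is $\chi\in C_c^\infty(\Omega;[0,1])$, equal to $1$ near $\overline{\Omega_q}$, such that $K=\overline{\{0<\chi<1\}}$ contains none of them. To obtain it, start from any cut-off function and make it vanish near the finitely many offending points. By Sard's theorem, choose $\gamma\neq0$ such that $-\gamma$ is a regular value of $\chi u/(1-\chi)$ on $\{0<\chi<1\}$.

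Then $W=\chi u+(1-\chi)\gamma$ satisfies $W^2+|\nabla W|^2>0$ on $K$. Where $0<\chi<1$, this follows from the choice of $\gamma$. Where $\chi\in\{0,1\}$, it follows from $\nabla\chi=0$. For large $j$, the functions $W_j=\chi u_j+(1-\chi)\gamma$ therefore satisfy $W_j^2+|\nabla W_j|^2\geq c$ on $K$. Set
\[
Y_j=\frac{\Delta W_j+k_0^2\chi W_j}{W_j^2+|\nabla W_j|^2}\ \text{ on }K,\qquad Y_j=0\ \text{ on }\T\setminus K .
\]
Near $K$, the numerator is smooth and vanishes off $K$. So the $Y_j$ are smooth, with derivatives bounded uniformly in $j$. With $\hat\sigma_j=\sigma_j\e^{-W_jY_j}$, a direct computation gives
\[
-\dv(\hat\sigma_j\nabla W_j)=\e^{-W_jY_j}\big(k_0^2\chi+\nabla Y_j\cdot\nabla W_j-Y_jW_j\big)W_j\quad\text{in }\T .
\]
The potential is bounded uniformly in $j$. Moreover $\hat\sigma_j\geq c$, and $\hat\sigma_j$ satisfies \eqref{eq:hypN} with $N=CN_j$. Since $W_j=\gamma$ outside $\Omega$, Theorem \ref{thm:ucp} gives
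\begin{equation}\label{eq:gamma}
|\gamma|\leq\e^{CN_j}\sup_B|u_j|
\end{equation}
for any fixed closed square $B\subset\Omega_0$.

It remains to bound $\sup_B|u_j|$ in terms of $J(q_j)$. Take concentric discs with $B\subset D(r)$ and $D(2r)\subset\Omega_0$. Theorem \ref{thm:upper} gives $\norme{u_j}_{H^1(\Omega)}\leq\e^{CN_j}$. By averaging the one-dimensional Sobolev inequality over circles, we find $r_j\in(r,2r)$ with
\[
\sup_{\partial D(r_j)}|u_j|^2\leq C\norme{u_j}_{L^2(\Omega_0)}\norme{u_j}_{H^1(\Omega)}\leq\e^{CN_j}J(q_j)^{1/2}.
\]
The maximum principle and Lemma \ref{lem:stamp} give
\[
\sup_{D(r_j)}|u_j|\leq\sup_{\partial D(r_j)}|u_j|+C_0k_0^2r\sup_{D(r_j)}|u_j|,
\]
with $C_0=C_0(L,\alpha)$. We choose $r$, and then $B$, small enough to absorb the last term. Now \eqref{eq:gamma} yields $\gamma^2\leq\e^{CN_j-jN_j/2}$, which fails for large $j$.
\end{proof}

\section{Terraced bathymetries and sharpness of the bounds}\label{sec:construction}

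\subsection{The bathymetries}
By a \emph{basin} we mean the interior of a smooth simple closed curve. We consider two configurations:
\begin{itemize}
\item[(A)] two basins $R_1,R_2$;
\item[(B)] one basin $R_1$, and a further basin $\Pi$ that is to be protected.
\end{itemize}
In both cases the basins have disjoint closures contained in $\Omega_q$, and $\mu_i:=\lambda_1(R_i)$ satisfies $\alpha\mu_i<k_0^2$. In case (A), everything that involves $\Pi$ is to be omitted.

Choose a smooth convex domain $D$ that contains these closures, with $\overline D\subset\Omega_q$. The set $F=D\setminus\bigcup_i\overline{R_i}$ is connected. Let $e_i$ be the positive, $L^2$-normalized first Dirichlet eigenfunction of $R_i$, extended by zero. The depths $t=(t_i)$ of the basins $R_i$ range over
\[
\cI=\prod_i\big[k_0^2/\mu_i-\eta,\ k_0^2/\mu_i+\eta\big],
\]
where $\eta>0$ is so small that $t_i\geq\alpha$ and $t_i\lambda_2(R_i)>k_0^2$ on $\cI$.

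For $O\in\{D,\Pi\}$, write $d_O=\dist(\cdot,O)$, $O_s=\{d_O<s\}$ for $s>0$, and $O_0=O$. Let $b\in(0,1)$ be small enough that normal coordinates are valid in $\overline{O_b}\setminus O$, that $\overline{D_b}\subset\Omega_q$, and that $\overline{\Pi_b}\subset F$. Given an integer $n$, put $l=b/(2n)$. We surround $O$ with the trenches and ridges
\[
T_i=\{2il<d_O<(2i+1)l\},\qquad S_i=\{(2i+1)l<d_O<(2i+2)l\},\qquad0\leq i<n .
\]
The depth $\sigma=1+q$ is defined by
\[
\sigma=\begin{cases}1&\text{on all the ridges and outside }D_b,\\ t_i&\text{on }R_i,\\ n^2&\text{elsewhere.}\end{cases}
\]
For large $n$,
\begin{equation}\label{eq:budget}
\alpha-1\leq q\leq n^2,\qquad|Dq|(\Omega)\leq Cn^3 .
\end{equation}
We use the bilinear form $\cB(u,\phi)=\int_{D_b}(\sigma\nabla u\cdot\nabla\phi-k_0^2u\phi)$. Functions in $X=H^1_0(D_b;\R)$ are extended by zero.

\subsection{Decay across the trenches}
The trenches attenuate everything except one mode, which carries a net flux through them. The hypothesis in (a) below excludes that mode, and the last term in (b) accounts for it.

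\begin{lemma}\label{lem:decay}
For $b$ small enough and $n$ large enough, the following hold, with $c,C$ depending on $b$ but not on $n$ or $t$.
\begin{itemize}
\item[(a)] Let $z\in X$ satisfy $\cB(z,\phi)=0$ for every $\phi\in X+\R$ that vanishes in $D$. Then, on the outermost ridge around $D$,
\[
\int_{S_{n-1}}|\nabla z|^2\leq C\e^{-cn}\int_{D_b}\sigma|\nabla z|^2 .
\]
\item[(b)] If $\dv(\sigma\nabla\psi)+k_0^2\psi=0$ in $\Pi_b$ and $\psi\in H^1(\Pi_b)$, then
\[
\int_\Pi|\psi|^2\leq C\e^{-cn}\int_{\Pi_b}\sigma|\nabla\psi|^2+C\Big|\int_\Pi\psi\Big|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $C$ is also independent of $b$. For a real function $u$, let $c_i$ be its mean over $T_i$ in normal coordinates. The Poincar\'e constant of $T_i$ is bounded uniformly, and $\sigma=n^2$ there. Integrating along normals, and using $l\leq1/n$, we get
\[
\int_{S_i}|u-c_i|^2\leq C\int_{T_i}|u-c_i|^2+Cl^2\int_{T_i\cup S_i}|\nabla u|^2\leq\frac{C}{n^2}\int_{T_i\cup S_i}\sigma|\nabla u|^2 .
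\]
Let $\zeta_i$ equal $0$ for $d_O\leq(2i+1)l$, equal $1$ for $d_O\geq(2i+2)l$, and be affine in $d_O$ in between. Since $|\nabla\zeta_i|=2n/b$ and $\sigma=1$ on $S_i$,
\begin{equation}\label{eq:ridge}
\int\sigma|u-c_i||\nabla u||\nabla\zeta_i|\leq\frac{C_2}{b}\int_{T_i\cup S_i}\sigma|\nabla u|^2 .
\end{equation}
Put $\vartheta=(C_2/b+1/2)/(C_2/b+1)<1$.

(a) Let $E_i$ be the integral of $\sigma|\nabla z|^2$ over $\{2il<d_D<b\}$. Since $z=0$ on $\partial D_b$, we have $\int_{\{d_D=s\}}z^2\leq CbE_i$ for $2il<s<b$. Hence the integral of $z^2+c_i^2$ over $\{2il<d_D<b\}$ is at most $Cb^2E_i$. The function $\zeta_i(z-c_i)$ is an admissible test function, and \eqref{eq:ridge} gives
\[
E_{i+1}\leq\frac{C_2}{b}(E_i-E_{i+1})+Ck_0^2b^2E_i .
\]
For small $b$, this implies $E_{i+1}\leq\vartheta E_i$. Thus $E_{n-1}\leq\vartheta^{n-1}E_0$.

(b) We may assume that $\psi$ is real. Let $m$ be its mean over $\Pi$, and now let $E_i$ be the integral of $\sigma|\nabla\psi|^2$ over $\Pi_{2il}$. Since $\sigma=n^2$ in $\Pi$,
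\begin{equation}\label{eq:harbor}
\norme{\psi-m}^2_{H^1(\Pi)}\leq Cn^{-2}E_0 .
\end{equation}
The trace theorem and integration along normals give $\int_{\{d_\Pi=s\}}|\psi-m|^2\leq C(n^{-2}+b)E_{i+1}$ for $0<s<(2i+2)l$. Therefore
\[
|c_i-m|^2+\int_{\Pi_{(2i+2)l}}|\psi-m|^2\leq C(n^{-2}+b)E_{i+1}.
\]
Testing the equation with $(1-\zeta_i)(\psi-c_i)$, we obtain
\[
E_i\leq\frac{C_2}{b}(E_{i+1}-E_i)+Ck_0^2(n^{-2}+b)E_{i+1}+Ck_0^2m^2 .
\]
For small $b$ and large $n$, this implies $E_i\leq\vartheta E_{i+1}+Cm^2$. So $E_0\leq\vartheta^nE_n+Cm^2/(1-\vartheta)$, and \eqref{eq:harbor} concludes.
\end{proof}

\subsection{Tuning of the basins}
We choose the depths $t_i$ so that the net flux vanishes exactly. We rely on the following observation, which concerns any sequence of parameters with $b\to0$, $n\to\infty$ and $t\in\cI$ convergent.
\begin{itemize}
\item[(L)] A sequence of functions with $\int_\Omega(\sigma|\nabla u|^2+|u|^2)$ bounded has a subsequence that converges weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. The limit is constant on $F$. If the functions belong to the spaces $X$, the limit belongs to $\bigoplus_iH^1_0(R_i)$.
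\end{itemize}
Indeed, $\sigma=n^2$ eventually on each compact subset of $F\setminus\partial\Pi$, so the gradient of the limit vanishes almost everywhere in $F$. In the last case the limit vanishes outside $D$, which forces the constant to be zero.

\begin{lemma}\label{lem:tune}
For $b$ small enough and $n$ large enough, there are $t\in\cI$, $z\in X$ and $\gamma\in\R$ such that
\begin{equation}\label{eq:tuned}
\cB(z,\phi)=\gamma\int_\Pi\phi,\qquad\forall\phi\in X+\R,
\end{equation}
with $\int\sigma|\nabla z|^2\leq C$ and $\norme{z}_{L^2}\geq c$. Here $\gamma=0$ in case {\rm(A)}, and $|\gamma|\geq c$ in case {\rm(B)}.
\end{lemma}

\begin{proof}
Let $X^\perp=\{u\in X\ |\ \int ue_i=0\ \forall i\}$. Fix $\mu>k_0^2$ such that $\mu<t_i\lambda_2(R_i)$ for all $i$ and all $t\in\cI$. For small $b$ and large $n$, we have $\int\sigma|\nabla u|^2\geq\mu\int u^2$ on $X^\perp$. Otherwise (L) would produce a normalized $u\in\bigoplus_iH_0^1(R_i)$, orthogonal to the $e_i$, with $\sum_it_i\int_{R_i}|\nabla u|^2\leq\mu$, which is impossible. Hence $\cB(u,u)\geq c\int\sigma|\nabla u|^2$ on $X^\perp$.

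We can therefore define $u_i\in e_i+X^\perp$ and, in case (B), $u_0\in X^\perp$ by
\[
\cB(u_i,\phi)=0,\qquad\cB(u_0,\phi)=\int_\Pi\phi,\qquad\forall\phi\in X^\perp .
\]
These functions depend continuously on $t$ and have bounded energy. Let $r$ be a limit, in the sense of (L), of $u_i-e_i$ or of $u_0$. It lies in $\bigoplus_jH^1_0(R_j)$ and is orthogonal to the $e_j$. So it is an admissible test function, with $\cB(e_i,r)=0$ and $\int_\Pi r=0$. Passing to the limit gives $\cB(r,r)=0$, so $r=0$. Thus, as $b\to0$ and $n\to\infty$, uniformly in $t\in\cI$,
\begin{gather*}
u_i\to e_i\ \text{ and }\ u_0\to0\ \text{ in }L^2,\\
\cB(u_i,e_j)\to(t_j\mu_j-k_0^2)\delta_{ij},\qquad\cB(u_0,e_j)\to0 .
\end{gather*}

In case (A), set $z=(\int u_2)u_1-(\int u_1)u_2$. Then $\cB(z,1)=-k_0^2\int z=0$, and
\[
\cB(z,e_1)\to(t_1\mu_1-k_0^2)\int e_2,\qquad\cB(z,e_2)\to-(t_2\mu_2-k_0^2)\int e_1 .
\]
So $\cB(z,e_j)$ has opposite signs on the two sides of $\cI$ where $t_j$ is extremal. By the Poincar\'e--Miranda theorem, both quantities vanish at some $t\in\cI$.

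In case (B), set
\[
z=u_1+\gamma u_0,\qquad\gamma=-\frac{k_0^2\int u_1}{|\Pi|+k_0^2\int u_0}.
\]
Then $\cB(z,1)=\gamma|\Pi|$, and $\gamma$ tends to $-k_0^2|\Pi|^{-1}\int e_1\neq0$. Moreover $\cB(z,e_1)\to t_1\mu_1-k_0^2$, so $\cB(z,e_1)$ vanishes at some $t_1\in\cI$.

In both cases \eqref{eq:tuned} holds for $\phi\in X^\perp$, for $\phi=e_j$ and for $\phi=1$. These functions span $X+\R$. The bounds on $z$ follow from the above convergences.
\end{proof}

\begin{lemma}\label{lem:nonres}
In case {\rm(B)}, for $b$ small enough, $n$ large enough and all $t\in\cI$, the solution of \eqref{eq:weak} with $f=0$ satisfies $\int_\Omega(\sigma|\nabla\psi|^2+|\psi|^2)\leq C\norme{g}^2_{L^2(\partial\Omega)}$.
\end{lemma}

\begin{proof}
Taking $\phi=\psi$ gives $k_0\norme{\psi}_{L^2(\partial\Omega)}\leq\norme{g}_{L^2(\partial\Omega)}$ and
\[
\int_\Omega\sigma|\nabla\psi|^2\leq k_0^2\norme{\psi}^2_{L^2(\Omega)}+k_0^{-1}\norme{g}^2_{L^2(\partial\Omega)} .
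\]
If the claim fails, there is thus a sequence as in (L) with $\norme{\psi}_{L^2(\Omega)}=1$ and $g\to0$. As in Theorem \ref{thm:low}, the limit $\psi$ vanishes in $\Omega\setminus\overline D$ and has zero integral. By (L), it also vanishes in $F$. So $\psi\in H^1_0(R_1)$, and $-t_1\Delta\psi=k_0^2\psi$ in $R_1$. Since $k_0^2<t_1\lambda_2(R_1)$, it is a multiple of $e_1$. As its integral is zero, $\psi=0$, a contradiction.
\end{proof}

\subsection{Sharpness}
We now fix $b$ so that the preceding lemmas hold for all large $n$, and we take $t,z,\gamma$ from Lemma \ref{lem:tune}. Let $\zeta_{n-1}$ be the cut-off function of the outermost ridge $S_{n-1}$ around $D$. For $\phi\in H^1(\Omega)$, Equation \eqref{eq:tuned} applies to the real and imaginary parts of $(1-\zeta_{n-1})\phi$. Using Lemma \ref{lem:decay}(a) and Poincar\'e's inequality for $z$ on $S_{n-1}$, we get
\begin{equation}\label{eq:residual}
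\begin{aligned}
\Big|\cB(z,\phi)-\gamma\int_\Pi\phi\Big|=|\cB(z,\zeta_{n-1}\phi)|&\leq Cn\norme{\nabla z}_{L^2(S_{n-1})}\norme{\phi}_{1,k_0}\\
&\leq C\e^{-cn}\norme{\phi}_{1,k_0}.
\end{aligned}
\end{equation}
By \eqref{eq:budget}, the bathymetry belongs to $U_{\Lambda,\kappa}$ if $n=\lfloor c_0N_{\Lambda,\kappa}\rfloor$, with $c_0$ small and $N_{\Lambda,\kappa}$ large. We make this choice below. When $N_{\Lambda,\kappa}$ is bounded, the next two theorems hold with $q=0$ after adjusting the constants.

\begin{theorem}\label{thm:trap}
If $k_0^2>\alpha\lambda_2(\Omega_q)$, then $C_{\mathrm s}(\Lambda,\kappa)\geq c\,\e^{cN_{\Lambda,\kappa}}$.
\end{theorem}

\begin{proof}
A second Dirichlet eigenfunction of $\Omega_q$ has two nodal domains, each with first eigenvalue $\lambda_2(\Omega_q)$. In a bounded convex planar domain, the nodal line of a second eigenfunction meets the boundary \cite{AleNodal}. So both nodal domains are simply connected. Exhausting them by basins, we obtain $R_1,R_2$ as in configuration (A).

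Since $z$ vanishes near $\partial\Omega$, we have $a(q;z,\phi)=\cB(z,\overline\phi)$. By \eqref{eq:residual} with $\gamma=0$, this is bounded by $C\e^{-cn}\norme{\phi}_{1,k_0}$, whereas $\norme{z}_{1,k_0}\geq c$.
\end{proof}

For the damping problem, we make the following assumption.
\begin{itemize}
\item[(H)] There are basins $\Pi\supset\Omega_0$ and $R_1$, with disjoint closures contained in $\Omega_q$, such that $\alpha\lambda_1(R_1)<k_0^2$.
\end{itemize}
It holds for any $\Omega_0$ with $\overline{\Omega_0}\subset\Omega_q$ as soon as $k_0^2/\alpha$ is large enough.

\begin{theorem}\label{thm:calm}
Assume {\rm(H)}. There is $q\in U_{\Lambda,\kappa}$ such that, for every $g\in L^2(\partial\Omega)$, the solution of \eqref{eq:weak} with $f=0$ satisfies
\[
\int_{\Omega_0}|\psi|^2\leq C\e^{-cN_{\Lambda,\kappa}}\norme{g}^2_{L^2(\partial\Omega)} .
\]
In particular $J^*(\Lambda,\kappa)\leq C\e^{-cN_{\Lambda,\kappa}}$, and one bathymetry serves all incident directions.
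\end{theorem}

\begin{proof}
We use configuration (B). Testing \eqref{eq:weak} with $z$ gives $\cB(z,\psi)=0$. By \eqref{eq:residual}, Lemma \ref{lem:nonres} and $|\gamma|\geq c$, we obtain
\[
\Big|\int_\Pi\psi\Big|\leq C\e^{-cn}\norme{g}_{L^2(\partial\Omega)}.
\]
Lemmas \ref{lem:decay}(b) and \ref{lem:nonres} now give the result.
\end{proof}

\section{Consequences for the optimization of bathymetry}\label{sec:consequences}

\subsection{The penalized problem}
Let $J_\beta^*$ be the infimum of $J(q)+\beta|Dq|(\Omega)$ over $U_{\infty,\infty}$. This is the penalized problem of \cite{CRS} with no bound on the depth.

\begin{corollary}\label{cor:penalty}
Assume {\rm(H)}, and let $\varepsilon,\beta>0$ be small enough.
\begin{itemize}
\item[(i)] Every $q\in U_{\infty,\infty}$ with $J(q)\leq\varepsilon$ satisfies
\[
\operatorname{ess\,sup}q\geq c\log^2(1/\varepsilon),\qquad|Dq|(\Omega)\geq c\log^3(1/\varepsilon).
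\]
Both orders of magnitude are attained by a single such $q$.
\item[(ii)] The infimum of $J$ over $U_{\infty,\infty}$ is zero and is not attained. The total variation tends to infinity along every minimizing sequence.
\item[(iii)] One has $c\beta\log^3(1/\beta)\leq J^*_\beta\leq C\beta\log^3(1/\beta)$.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bounds in (i) follow from Theorem \ref{thm:limit}, applied once with $\kappa=\infty$ and once with $\Lambda=\infty$. They are attained by Theorem \ref{thm:calm}, with $\Lambda^{1/2}=\kappa^{1/3}=C\log(1/\varepsilon)$. Item (ii) follows from (i). The upper bound in (iii) is given by (i) with $\varepsilon=\beta$. For the lower bound, either $J(q)\geq\beta^{1/2}$, or $|Dq|(\Omega)\geq c\log^3(1/\beta)$ by (i).
\end{proof}

\subsection{Comparison with the numerical experiments}
In the damping experiment of \cite{CRS}, $\alpha=0.1$ and $\Omega_q$ is a square of side $5\pi/k_0$, so that $\alpha\lambda_2(\Omega_q)=k_0^2/50$. This setting lies well above the threshold. By Theorems \ref{thm:upper} and \ref{thm:trap}, either of the bounds $\Lambda,\kappa$ can be dropped from the stability estimate, but not both.

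In the same experiment, $\Omega_0$ is a square strictly larger than $\Omega_q$. By Theorem \ref{thm:outside}, the cost there stays away from zero, however deep and rough the design. This is consistent with the observation in \cite{CRS} that damping is more effective inside $\Omega_q$.

\begin{rem}
Corollary \ref{cor:penalty} shows that the existence theorems of \cite{CRS} fail in general when both bounds are removed. It concerns the continuous problem under {\rm(H)}. It does not decide whether the discrete optimizers of the two particular test cases of \cite{CRS} have bounded variation. We also leave open the borderline case $k_0^2=\alpha\lambda_2(\Omega_q)$, the best constants in the exponents, and their dependence on $k_0$.
\end{rem}

\end{document}
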